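\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\BC}{\mathsf{BC}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\trel}{t_{\mathrm{rel}}}

\title{Glauber Dynamics without a Clock:\\ Every Distribution Is Close to a Rapidly Mixing One}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Glauber Generative Model samples any distribution on length-$L$ token sequences with $O(L\log L)$ single-token updates whose rule changes with time. Ordinary Glauber dynamics keeps one rule throughout and can need exponentially many updates. We determine how much of this gap is due to time dependence. We prove that \emph{every} distribution, over any vocabulary, is within total variation distance $\epsilon$ of one whose ordinary Glauber dynamics has relaxation time at most $20L^2/\epsilon$. The nearby distribution comes from a corruption of the data that does not depend on the target, and its update rule is learned by a signal-versus-noise classifier with no time input. In the worst case, no nearby distribution and no scan order improves on the order $L^2/\epsilon$. At constant accuracy, time dependence is therefore worth a factor of $L$, up to a logarithm. The same chain performs provably correct infilling by clamping, and we characterize the masks that one chain can serve: up to factors polynomial in $L$, running times $\tau_A$ for the masks $A$ are achievable for all targets exactly when they obey the Kraft inequality $\sum_A 1/\tau_A\le 1$.
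\end{abstract}

\section{Introduction}

A classical way to turn a predictor into a generator is to learn the law of each token given all the others, and then resample one token after another. This is Glauber dynamics, or Gibbs sampling \citep{geman1984}. It needs no schedule, it can be run for as long as one likes, and it is conditioned by holding some tokens fixed. Its weakness is mixing. If the data has well separated modes, the chain takes exponentially long to move between them, and the conditionals carry almost no information about their weights.

\citet{varma2025} avoid this with the Glauber Generative Model (GGM). Its $t$-th update uses the conditionals of a partially noised distribution $P_t$, which are learned by classifying tokens as signal or noise. With exact classifiers, $O(L\log(L/\delta))$ updates sample any target to accuracy $\delta$. They contrast this with the exponential worst case of the time-independent chain, and find that Gibbs sampling with BERT stays behind GGM even when it is given many more steps.

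That comparison changes two things together. GGM is told the time, and it is also trained on data at every noise level. Which of the two removes the exponential barrier? We show that the second is enough, for every target distribution. It suffices to corrupt an $\epsilon$ fraction of the training sequences at a random rate, and to tell the model neither the rate nor which sequences were corrupted. What the clock adds is a polynomial speedup, which we determine.

\subsection{Related Work}

\textbf{Gibbs Sampling from Masked Language Models:} \citet{wang2019} proposed to generate text by running Glauber dynamics on the conditionals of BERT, and \citet{sana2026} study the mixing of such chains. \citet{koehler2023} and \citet{li2024} tie the statistical efficiency of pseudo-likelihood training to functional inequalities for the corresponding Markov chain. \citet{koehler2025} handle targets with few slow modes by starting the chain at data points. The positive results in these works assume something about the target. Ours do not.

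\textbf{Tempering and Umbrella Sampling:} Joining a hard distribution to an easy one through intermediate distributions is an old idea \citep{torrie1977,marinari1992}. So is summing out the temperature \citep{madras1999}, and so is bounding the Dirichlet form of a mixture by those of its components \citep{madras2002}. Our upper bound uses all three. The closest results that we know are the following. \citet{sinclair1989} show that a walk on partial assignments, weighted by their marginals, mixes rapidly for any target. \citet{ge2018} and \citet{qin2024} prove Poincar\'e inequalities for tempered Langevin dynamics on mixtures such as Gaussian mixtures, and the latter deduce that annealed score matching is statistically efficient for them. These chains record the level or the temperature in an enlarged state. Ours is plain Glauber dynamics on $\X^L$, even when $|\X|=2$.

\textbf{Denoisers without a Time Input:} Masked diffusion models do not need the time, because the corrupted positions are visible \citep{zheng2024}. For images, a single energy or denoiser trained on many noise levels works well empirically \citep{li2019,sun2025}. The classifier that we use is the one of \citet{varma2025} without its time input. It is a form of noise-contrastive estimation \citep{gutmann2010,clark2020}.

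\textbf{Limits of Reversible Chains:} Reversible chains move diffusively, and lifting them gains at most about a square root \citep{chen1999}. Our lower bounds use the forward--backward martingale decomposition of \citet{lyons1988}, in the discrete forms of \citet{naor2006} and \citet{peyre2008}, and the list decodability of random codes \citep{elias1991}.

\subsection{Our Contributions}

Theorem~\ref{thm:main} shows that every distribution is $\epsilon$-close to one with Glauber relaxation time at most $20L^2/\epsilon$, whatever the vocabulary size or the number of modes. Theorem~\ref{thm:lower} shows that this order is optimal. It also shows that $\Omega(L^2)$ steps are needed by any random-scan Glauber chain that is accurate at both times $T$ and $2T$, with no assumption on its stationary law. To our knowledge these are the first matching bounds on the cost of giving up time dependence.

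The guarantee survives learning. Theorem~\ref{thm:learned} bounds the sampling error by the excess classification risk, and does not require the learned conditionals to come from a joint distribution. Corollary~\ref{cor:pl} shows that pseudo-likelihood on corrupted data controls total variation for every pair of distributions. Proposition~\ref{prop:compile} converts any exact GGM into a rapidly mixing time-independent chain with polynomial overhead.

Finally we study infilling by clamping. For GGM it is biased even with exact classifiers (Remark~\ref{rem:clamp}). For our chain it is correct, in polynomial time, on any polynomially large family of masks. Theorem~\ref{thm:kraft} and Corollary~\ref{cor:kraft} show that, in the worst case, no Glauber chain whose equilibrium is close to the data can serve a superpolynomial family in polynomial time.

\section{Problem Setup}

\subsection{Notation}

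The vocabulary $\X$ is finite with $|\X|\ge2$, the length is $L\ge 2$, and $[L]=\{1,\dots,L\}$. The target $P^*$ is an arbitrary distribution on $\X^L$. We fix a noise distribution $\Pi$ on $\X$ with $\Pi_{\min}=\min_a\Pi(a)>0$, and write $U_A=\Pi^{\otimes A}$ and $U=U_{[L]}$. The marginal of $\nu$ on a set of positions $S$ is $\nu_S$, the mean of $f$ under $\nu$ is $\nu(f)$, and the image of $\nu$ under a Markov kernel $R$ is $\nu R$. Inequalities between measures are pointwise. We write $\BC(p,q)=\sum_a\sqrt{p(a)q(a)}$ and use the standard bounds
\begin{equation}\label{eq:bc}
\TV(p,q)^2\le 1-\BC(p,q)^2\le\KL(p\|q).
\end{equation}

\subsection{Glauber Dynamics}

Let $\nu$ be a distribution of full support on $\X^A$, where $|A|=n$. An \emph{update} at position $i$ redraws $x_i$ from $\nu(\cdot|x_{-i})$. It is reversible with respect to $\nu$, and acts on $L^2(\nu)$ as the orthogonal projection $E_if=\E_\nu[f|X_{-i}]$. The \emph{random scan} updates an independent uniform position at each step. The \emph{round robin} scan repeats a sweep through all positions in a fixed order. In both, $\nu$ does not change with time.

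For any finite nonnegative measure $\lambda$ on $\X^A$, define
\[
\D_\lambda(f)=\sum_{i\in A}\ \min_{g}\ \sum_x\lambda(x)\big(f(x)-g(x_{-i})\big)^2 .
\]
For a probability measure this equals $\sum_i\E_\lambda\Var(f|X_{-i})$. The relaxation time of the random scan is $\trel(\nu)=n\sup_f\Var_\nu(f)/\D_\nu(f)$. We use three standard facts.
\begin{enumerate}
\item[(F1)] If $\lambda\ge\int\lambda_\omega\,m(d\omega)$ for a nonnegative measure $m$, then $\D_\lambda(f)\ge\int\D_{\lambda_\omega}(f)\,m(d\omega)$. To see this, insert the minimizers for $\lambda$ into the definition of each $\D_{\lambda_\omega}$.
\item[(F2)] If $\lambda$ is a product distribution, then $\Var_\lambda(f)\le\D_\lambda(f)$. This is the Efron--Stein inequality \citep[Theorem 3.1]{boucheron2013}.
\item[(F3)] If the initial law is at most $M\nu$, then after $T$ random-scan steps the law is within total variation $\frac12\sqrt M e^{-T/\trel(\nu)}$ of $\nu$. Indeed, the initial density has variance at most $M$, and on mean-zero functions the spectrum of $\frac1n\sum_iE_i$ lies in $[0,1-1/\trel(\nu)]$.
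\end{enumerate}

\section{A Time-Independent Glauber Model}

\subsection{Forward Process}\label{sec:forward}

A \emph{mask} is a nonempty set $A\subseteq[L]$ of positions to be generated. For $\theta\in[0,\pi/2]$, let $\nu_{x,\theta}$ be the law of the sequence obtained from $x$ by replacing each token in $A$, independently with probability $\sin^2\theta$, by a draw from $\Pi$. Define the kernel
\begin{equation}\label{eq:kernel}
R_A(x,\cdot)=\frac12\,\nu_{x,\pi/2}+\frac1\pi\int_0^{\pi/2}\nu_{x,\theta}\,d\theta .
\end{equation}
Thus half of the time all of $A$ is replaced, and otherwise the replacement rate has the arcsine (Jeffreys) law.

Fix $\epsilon\in(0,1/2]$ and a distribution $w$ on masks with $w([L])>0$. For unconditional generation take $w([L])=1$. Put $R=\sum_Aw(A)R_A$. We apply $R$ to a data point a geometric number of times, which gives the distribution
\begin{equation}\label{eq:mu}
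\mu=(1-\epsilon)\sum_{k\ge0}\epsilon^k\,P^*R^k .
\end{equation}
For a mask $A$ and a \emph{prompt} $v\in\X^{[L]\setminus A}$, let $\mu^v$ be the conditional law under $\mu$ of the tokens in $A$.

\begin{lemma}\label{lem:forward}
We have $\mu\ge(1-\epsilon)P^*$, so $\TV(\mu,P^*)\le\epsilon$, and $\mu$ has full support. For every mask $A$ and every prompt $v$, with $\alpha=\epsilon w(A)$,
\begin{equation}\label{eq:excessive}
\mu^v\ \ge\ \alpha\,\mu^vR_A\ \ge\ \tfrac\alpha2\,U_A .
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{eq:mu}, $\mu=(1-\epsilon)P^*+\epsilon\mu R$. Hence $\mu\ge(1-\epsilon)P^*$ and $\mu\ge\alpha\mu R_A$. Taking $A=[L]$ gives full support. The kernel $R_A$ leaves the prompt unchanged, so we may restrict the second inequality to sequences with prompt $v$ and normalize. The last inequality in \eqref{eq:excessive} comes from the first term of \eqref{eq:kernel}.
\end{proof}

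\subsection{Sampling via Glauber Dynamics}

Inequality \eqref{eq:excessive} says that a distribution contains a small copy of its own corruption. This property alone forces rapid mixing.

\begin{lemma}\label{lem:key}
Let $|A|=n$ and $\alpha>0$, and let $\nu$ be a distribution on $\X^A$ with $\nu\ge\alpha\,\nu R_A$. Then $\trel(\nu)\le20n^2/\alpha$. Moreover, for any numbering $1,\dots,n$ of the positions and any $f$,
\[
\Var_\nu(E_n\cdots E_1f)\le\Big(1-\frac{\alpha}{20n^2}\Big)\Var_\nu(f).
\]
\end{lemma}
\begin{proof}
By \eqref{eq:kernel}, $\nu$ has full support and
\begin{equation}\label{eq:contains}
\nu\ \ge\ \frac\alpha\pi\sum_x\nu(x)\int_0^{\pi/2}\nu_{x,\theta}\,d\theta .
\end{equation}
Let $F_x(\theta)=\nu_{x,\theta}(f)$. Then $F_x(0)=f(x)$, while $F_x(\pi/2)=U_A(f)$ does not depend on $x$. By Cauchy--Schwarz,
\begin{equation}\label{eq:path}
\Var_\nu(f)\le\sum_x\nu(x)\big(f(x)-U_A(f)\big)^2\le\frac\pi2\sum_x\nu(x)\int_0^{\pi/2}F_x'(\theta)^2\,d\theta .
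\end{equation}
Fix $x$ and $\theta\in(0,\pi/2)$, and draw $Y\sim\nu_{x,\theta}$ as in Section~\ref{sec:forward}. Set $s_i=2\cot\theta$ if position $i$ was chosen for replacement, and $s_i=-2\tan\theta$ otherwise. These are the $\theta$-derivatives of the log-probabilities of the two choices, so
\[
F_x'(\theta)=\E\Big[f(Y)\sum_is_i\Big].
\]
The $s_i$ are independent, with $\E s_i=0$ and $\E s_i^2=4\cos^2\theta+4\sin^2\theta=4$.

\emph{Random scan.} Cauchy--Schwarz and (F2) give $F_x'(\theta)^2\le4n\Var_{\nu_{x,\theta}}(f)\le4n\D_{\nu_{x,\theta}}(f)$. Substitute this into \eqref{eq:path}, and apply (F1) to \eqref{eq:contains}:
\begin{equation}\label{eq:poincare}
\Var_\nu(f)\le2\pi n\cdot\frac\pi\alpha\,\D_\nu(f)\le\frac{20n}\alpha\,\D_\nu(f).
\end{equation}

\emph{Round robin.} Put $f_0=f$, $f_j=E_jf_{j-1}$ and $d_j=f_{j-1}-f_j$. Since the $E_j$ are orthogonal projections that preserve the mean, $\sum_j\nu(d_j^2)=\Var_\nu(f)-\Var_\nu(f_n)$. The function $f_i$ does not depend on position $i$, so $\E[f_i(Y)s_i]=0$. Writing $f=f_i+\sum_{j\le i}d_j$ in the $i$-th term of $F_x'$ gives
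\[
|F_x'(\theta)|=\Big|\sum_j\E\Big[d_j(Y)\sum_{i\ge j}s_i\Big]\Big|\le2\sqrt n\sum_j\nu_{x,\theta}(d_j^2)^{1/2}\le2n\Big(\sum_j\nu_{x,\theta}(d_j^2)\Big)^{1/2}.
\]
Now \eqref{eq:path} and \eqref{eq:contains} yield $\Var_\nu(f)\le(2\pi^2n^2/\alpha)\sum_j\nu(d_j^2)$, which implies the second claim.
\end{proof}

\begin{theorem}\label{thm:main}
Let $P^*$ be any distribution on $\X^L$, and define $\mu$ by \eqref{eq:mu} with $w([L])=1$. Then
\[
\TV(\mu,P^*)\le\epsilon\qquad\text{and}\qquad\trel(\mu)\le\frac{20L^2}{\epsilon}.
\]
For $\delta\in(0,1)$, the random scan for $\mu$ is within total variation $\epsilon+\delta$ of $P^*$ at every time
\begin{enumerate}
\item[(a)] $T\ge\frac{20L^2}\epsilon\log\frac1{\epsilon\delta}$, if it starts from pure noise $U$;
\item[(b)] $T\ge\frac{20L^2}\epsilon\big(\log\frac1{\epsilon\delta}+L\log\frac1{\Pi_{\min}}\big)$, if it starts from an arbitrary sequence.
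\end{enumerate}
Both statements hold for any round robin scan with $2T$ sweeps in place of $T$ steps.
\end{theorem}
\begin{proof}
Apply Lemmas~\ref{lem:forward} and~\ref{lem:key} with $\alpha=\epsilon$. By \eqref{eq:excessive}, (F3) holds with $M=2/\epsilon$ in case (a) and $M=2/(\epsilon\Pi_{\min}^L)$ in case (b). A sweep maps a density $h$ with respect to $\mu$ to $E_L\cdots E_1h$. So $2T$ sweeps multiply $\|h-1\|_{L^2(\mu)}$ by at most $e^{-T\epsilon/(20L^2)}$, which is the factor used for $T$ random-scan steps.
\end{proof}

\begin{remark}
The corruption must reach high rates. Suppose that $P^*$ is uniform on $\{0^L,1^L\}$, the noise is uniform on $\{0,1\}$, and tokens are replaced independently at an overall rate of at most $r<1$. Sequences with about $L/2$ ones then have mass $e^{-\Omega_r(L)}$, and the relaxation time is exponential. The fixed, small replacement rate used to train BERT is of this kind.
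\end{remark}

\subsection{Model Training}\label{sec:training}

\textbf{Reduction to Binary Classification:} Draw $X\sim\mu$ and a uniform position $i$. With probability $1/2$, replace $X_i$ by a draw from $\Pi$ and label the example `noise'. Otherwise label it `signal'. Tokens written by the forward process count as signal, since they are part of the sample from $\mu$. If the token shown at position $i$ is $a$, the posterior probability of `noise' is
\[
y_a=\frac{\Pi(a)}{\Pi(a)+\mu(a|x_{-i})},\qquad\text{so that}\qquad\mu(a|x_{-i})=\Pi(a)\Big(\frac1{y_a}-1\Big).
\]
A \emph{classifier} maps $(i,x_{-i})$ to numbers $\hat y_a\in[\frac{\Pi(a)}{1+\Pi(a)},1)$, one for each $a\in\X$. This range contains $y_a$. Its \emph{excess risk} $\cE$ is its expected cross entropy minus that of $y$. Algorithm~\ref{alg:train} trains such a classifier and Algorithm~\ref{alg:infer} samples with it. Neither passes a time or a mask to the classifier.

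\begin{algorithm}[ht]
\KwIn{Dataset, corruption probability $\epsilon$, mask distribution $w$}
\For{each iteration}{
Draw $X$ from the dataset\;
\lWhile{a fresh coin of bias $\epsilon$ lands heads}{draw $A\sim w$ and redraw $X\sim R_A(X,\cdot)$}
Draw a uniform $i\in[L]$ and a fair bit $\ell$; if $\ell=1$, redraw $X_i\sim\Pi$\;
Compute $\hat y$ from $(i,X_{-i})$ and take a gradient step on $-\ell\log\hat y_{X_i}-(1-\ell)\log(1-\hat y_{X_i})$\;
}
\caption{Training}\label{alg:train}
\end{algorithm}

\begin{algorithm}[ht]
\KwIn{Classifier, number of steps $T$, mask $A$, prompt $v$ (empty if $A=[L]$)}
Set $X_{[L]\setminus A}=v$ and draw $X_A\sim U_A$\;
\For{$T$ steps}{
Draw a uniform $i\in A$ and compute $\hat y$ from $(i,X_{-i})$\;
Redraw $X_i$ with probabilities proportional to $\Pi(a)(1/\hat y_a-1)$\;
}
\Return $X$\;
\caption{Inference}\label{alg:infer}
\end{algorithm}

\textbf{Pseudo-Likelihood:} On clean data, conditionals need not identify a distribution. For example, all mixtures of the point masses at $0^L$ and $1^L$ have the same conditionals on their support. Corruption removes this obstruction for every model class, and introduces no bias. The proof is in Appendix~\ref{app:pl}.

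\begin{corollary}\label{cor:pl}
Let $P$ and $Q$ be any distributions on $\X^L$, and let $\mu_P,\mu_Q$ be obtained from them by \eqref{eq:mu} with $\epsilon=1/2$ and $w([L])=1$. Then
\[
\TV(P,Q)^2\le360L\sum_{i=1}^L\E_{X\sim\mu_P}\KL\big(\mu_P(\cdot|X_{-i})\,\big\|\,\mu_Q(\cdot|X_{-i})\big).
\]
\end{corollary}

\subsection{Convergence and Conditional Inference}

Let $A$ be a mask and $S=[L]\setminus A$. The \emph{infilling error} of a sampler is the total variation distance between its output on prompt $v$ and $P^*(\cdot|v)$, averaged over $v\sim P^*_S$. Equivalently, it is the distance from $P^*$ to the joint law of prompt and output. For $A=[L]$ it is the usual sampling error. We prove the following in Appendix~\ref{app:learned}.

\begin{theorem}\label{thm:learned}
Let $P^*$ be arbitrary, and let a classifier have excess risk $\cE$. Let $A$ be any mask with $\alpha=\epsilon w(A)>0$, and let $n=|A|$ and $\delta\in(0,1)$. If $T\ge\frac{20n^2}\alpha\log\frac1{\alpha\delta}$, then the infilling error of Algorithm~\ref{alg:infer} is at most
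\[
2\epsilon+\delta+16\sqrt{\frac{TL\,\cE}{\alpha n\,\Pi_{\min}}}\ .
\]
\end{theorem}

For instance, let $w$ be uniform on the intervals of $[L]$, of which there are at most $L^2$. One classifier then performs unconditional generation, prefix and suffix completion, and infilling of any span, in polynomially many steps. The same holds for rectangles in an image.

\begin{remark}\label{rem:clamp}
Clamping in GGM has no such guarantee. Let $P^*$ be uniform on $\{00,11\}$. Use uniform noise and replacement probability $1/2$, and let the forward process visit position $1$ first. Clamp position $1$. The last reverse update of position $2$ uses the conditionals of $P_1$, under which position $1$ has been noised once and the two tokens agree with probability $3/4$. With exact classifiers, the infilling error is $1/4$ for every $T\ge2$.
\end{remark}

\subsection{Removing the Clock from a Trained GGM}

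One may suspect that rapid mixing has been bought by making the conditionals much harder to compute. A variant built on the forward process of GGM shows that this need not be so.

At step $t=0,\dots,T-1$, that process visits a position $i_t$ in round robin order and, with probability $1/2$, replaces its token by a draw from $\Pi$. Let $P_t$ be the law of the sequence $X_t$ after $t$ steps. Let $y_t(x)$ be the probability that step $t$ made a replacement, given $X_{t+1}=x$. The functions $y_t$ are what an exactly trained GGM computes.

\begin{proposition}\label{prop:compile}
Let $T=L\lceil\log_2(2L)\rceil$ and $\bar\mu=(1-\epsilon)P^*+\frac\epsilon T\sum_{t=1}^TP_t$. Then $\TV(\bar\mu,P^*)\le\epsilon$ and $\trel(\bar\mu)\le5LT^2/\epsilon$. Each conditional $\bar\mu(\cdot|x_{-i})$ can be computed from $T|\X|$ values of the functions $y_t$ with $O(T|\X|)$ arithmetic operations.
\end{proposition}

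The proof is in Appendix~\ref{app:compile}.

\section{Lower Bounds}

In this section $\mu$ is \emph{any} distribution of full support. It may be designed with complete knowledge of $P^*$, and need not arise from a corruption.

\subsection{The Value of Time Dependence}

Choose a token $b$ with $\Pi(b)\le1/2$, let $z=(b,\dots,b)$, and let $\delta_z$ be the point mass at $z$.

\begin{theorem}\label{thm:lower}
Let $L\ge150$ and $P^*=\frac12U+\frac12\delta_z$.
\begin{enumerate}
\item[(a)] Suppose $\TV(\mu,P^*)\le\epsilon$, where $e^{-L/32}\le\epsilon\le1/24$. Then $\trel(\mu)\ge L^2/(1024\epsilon)$. If $T$ updates for $\mu$, at positions chosen in advance in any deterministic or random way, take $U$ to within total variation $1/8$ of $P^*$, then $T\ge L^2/(1024\epsilon)$.
\item[(b)] Under the hypothesis of (a), there is a distribution $\mu'$ with $\TV(\mu',P^*)\ge1/3$ whose conditionals define a classifier for $\mu$ with excess risk at most $32\epsilon/L^2$.
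\item[(c)] Make no assumption on $\mu$. If its random scan, started from $U$, is within total variation $1/100$ of $P^*$ at both times $T$ and $2T$, then $T\ge L^2/100$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Theorem~\ref{thm:main} and part (a) together give, for every vocabulary and in the stated range of $\epsilon$,
\[
\sup_{P^*}\ \inf_{\mu:\ \TV(\mu,P^*)\le\epsilon}\ \trel(\mu)=\Theta\big(L^2/\epsilon\big).
\]
At small constant accuracy, time-independent Glauber dynamics therefore needs $\Theta(L^2)$ steps in the worst case. The time-dependent model needs $O(L\log L)$, and any single-token sampler needs $\Omega(L)$. Part (b) shows that an excess risk of order $L^{-2}$, which is what Theorem~\ref{thm:learned} asks for in unconditional generation, is needed to get the equilibrium right. Part (c) shows that one cannot escape the bound by using a chain that rests near $P^*$ for a long time without equilibrating.

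\subsection{A Kraft Inequality for Infilling}

Theorem~\ref{thm:learned} serves a mask $A$ in time roughly proportional to $1/w(A)$, and the weights $w(A)$ sum to one. The next result shows that masks must compete in this way.

\begin{theorem}\label{thm:kraft}
Let $\Pi$ be uniform and $q=|\X|$. Let $s\ge0$ and $g\ge1$ be integers with $s+g\le L$ and $q^g\ge2^{4L+24}$. There is a target $P^*$ with the following property. Suppose $\TV(\mu,P^*)\le1/32$, and let $\mathcal A$ be a family of masks of size $L-s$. Suppose that for each $A\in\mathcal A$, starting from noise on $A$ and making $\tau_A$ updates for $\mu$, at positions in $A$ chosen in advance, gives infilling error at most $1/8$. Then
\[
\sum_{A\in\mathcal A}\frac1{\tau_A}\le32L\binom{s+g}{g}.
\]
\end{theorem}

For example, take $L=1024$ and $q=32100$, the sizes in the language experiments of \citet{varma2025}, with $s=512$ and $g=276$. For this target and any such $\mu$, at least half of the masks of size $512$ need more than $2^{250}$ updates.

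Call a budget $(\tau_A)$, with values in $\{1,2,\dots,\infty\}$ and indexed by all masks, \emph{feasible} if the following holds for every vocabulary with uniform noise and every $P^*$. Some $\mu$ with $\TV(\mu,P^*)\le1/32$ has infilling error at most $1/8$ after $\tau_A$ random-scan steps in $A$, for all $A$ with $\tau_A<\infty$.

\begin{corollary}\label{cor:kraft}
Every budget with $\sum_A1/\tau_A\le1/(11000L^3)$ is feasible. Every feasible budget satisfies $\sum_A1/\tau_A\le32L^3$.
\end{corollary}

Both results are proved in Appendix~\ref{app:kraft}.

\section{Discussion and Limitations}

Exponentially slow mixing of Glauber dynamics never survives the best perturbation of the target by an inverse polynomial amount in total variation. A generative model is only asked to be approximately right, so it is free to make that perturbation, and one data augmentation makes it for all targets. What remains is a price for working in equilibrium: $L^2$ steps, a more accurate classifier, and a limited budget of masks.

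Our lower bounds concern updates that are the conditionals of one joint distribution. Some such restriction is necessary, since an autoregressive model can be viewed as a time-independent round robin sampler with incompatible conditionals. Our upper and lower bounds match for the random scan started from noise, up to the factor $\log(1/\epsilon)$. For the round robin scan, and for worst-case starting points, a gap of order $L$ remains. Like the convergence theorem for GGM, our results do not say which targets have classifiers that a small network can learn. We have run no experiments, and natural data may need far fewer steps than the worst case.

\appendix

\section{Proof of Corollary~\ref{cor:pl}}\label{app:pl}

\begin{proof}
Apply \eqref{eq:poincare} with $\nu=\mu_Q$, $\alpha=1/2$ and $f=\sqrt{\mu_P/\mu_Q}$. Direct computation gives
\[
\Var_{\mu_Q}(f)=1-\BC(\mu_P,\mu_Q)^2,\qquad
\D_{\mu_Q}(f)=\sum_i\E_{X\sim\mu_P}\Big[1-\BC\big(\mu_P(\cdot|X_{-i}),\mu_Q(\cdot|X_{-i})\big)^2\Big].
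\]
By \eqref{eq:bc}, $\TV(\mu_P,\mu_Q)^2$ is at most $40L$ times the sum of divergences in the statement. From $\mu_P=\frac12P+\frac12\mu_PR$ and the same identity for $Q$, we get $P-Q=2(\mu_P-\mu_Q)-(\mu_P-\mu_Q)R$. Hence $\TV(P,Q)\le3\TV(\mu_P,\mu_Q)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:learned}}\label{app:learned}

\begin{proof}
\emph{The exact chain.} Suppose first that the updates use the conditionals of $\mu$. By Lemmas~\ref{lem:forward} and~\ref{lem:key} and (F3) with $M=2/\alpha$, the output on each prompt $v$ is within $\delta$ of $\mu^v$. Drawing $v\sim P^*_S$ and completing it from $\mu^v$ gives a law at distance $\TV(P^*_S,\mu_S)\le\epsilon$ from $\mu$. So the exact chain has infilling error at most $2\epsilon+\delta$.

Lemma~\ref{lem:forward} also gives $\mu\ge\frac\alpha2\mu_S\otimes U_A\ge\frac\alpha4P^*_S\otimes U_A$. Updates preserve $\mu$. Therefore the law of the exact chain, including its random prompt, is at most $(4/\alpha)\mu$ at every step.

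\emph{From classification to conditionals.} Fix $(i,x_{-i})$. Write $p(a)=\mu(a|x_{-i})$ and $u(a)=\Pi(a)(1/\hat y_a-1)\in(0,1]$, and let $c=u/\sum_au(a)$ be the learned conditional. The excess risk in this context is
\[
e=\sum_a\frac{\Pi(a)+p(a)}2\,\KL\big(\mathrm{Ber}(y_a)\,\|\,\mathrm{Ber}(\hat y_a)\big).
\]
For these two Bernoulli laws,
\[
1-\BC^2=\Big(\sqrt{y_a(1-\hat y_a)}-\sqrt{(1-y_a)\hat y_a}\Big)^2=\frac{\Pi(a)\big(\sqrt{u(a)}-\sqrt{p(a)}\big)^2}{(\Pi(a)+p(a))(\Pi(a)+u(a))}.
\]
Since $\Pi(a)+u(a)\le2$, \eqref{eq:bc} gives $e\ge\frac14\Pi_{\min}\|\sqrt u-\sqrt p\|_2^2$. Also $\|\sqrt c-\sqrt u\|_2=\big|\|\sqrt u\|_2-1\big|\le\|\sqrt u-\sqrt p\|_2$. Thus
\[
h^2:=\|\sqrt c-\sqrt p\|_2^2\le16e/\Pi_{\min}.
\]
Let $h_t^2$ be this quantity at the $t$-th update of the exact chain. The risk $\cE$ is the mean of $e$ over $x\sim\mu$ and uniform $i\in[L]$, while the chain picks $i$ uniformly in $A$. Hence
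\begin{equation}\label{eq:step}
\E h_t^2\le\frac4\alpha\cdot\frac Ln\cdot\frac{16\,\cE}{\Pi_{\min}}.
\end{equation}

\emph{Accumulation of errors.} We need a form of the subadditivity of squared Hellinger distance \citep{jayram2009}, and include a proof. All expectations are under the exact chain. Let $\rho_t=\sqrt{c(a)/p(a)}$, where $a$ is the token drawn at step $t$, and let $W=\prod_{t\le T}\rho_t$. Then $W^2$ is the density of the learned path law with respect to the exact one. Given the past and the position updated at step $t$, the variable $1-\rho_t$ has mean $h_t^2/2$ and second moment $h_t^2$.

Define $V_0=1$ and $V_t=\min(1,V_{t-1}\rho_t)$, so that $V_T\le\min(1,W)$. Writing $V=V_{t-1}\in[0,1]$, we have $(1-V_t)^2\le\big((1-V)+V(1-\rho_t)\big)^2$. The right side has conditional mean
\[
(1-V)^2+V(1-V)h_t^2+V^2h_t^2\le(1-V)^2+h_t^2 .
\]
Summing gives $\E(1-V_T)^2\le\sum_t\E h_t^2$. The total variation distance between the two path laws is therefore
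\[
\E(1-W^2)_+\le2\,\E(1-V_T)\le2\Big(\sum_t\E h_t^2\Big)^{1/2}.
\]
Substituting \eqref{eq:step} gives the last term in the theorem.
\end{proof}

\section{Proof of Proposition~\ref{prop:compile}}\label{app:compile}

\begin{proof}
The bound on total variation is immediate. Given $X_0=x$, the sequence $X_t$ has a product law $\lambda_{x,t}$. Each step does nothing with probability $1/2$, so $\lambda_{x,t}\le2\lambda_{x,t+1}$. Every position is replaced at least once with probability at least $(1-\frac1{2L})^L\ge\frac12$, so $U\le2\lambda_{x,T}$.

If $\lambda\le2\lambda'$ are distributions, then $\Var_{\lambda'}(\lambda/\lambda')\le1$. If $\lambda'$ is also a product, Cauchy--Schwarz and (F2) give $(\lambda(f)-\lambda'(f))^2\le\D_{\lambda'}(f)$. Apply this to the at most $T+1$ links in the sequence $\lambda_{x,t},\dots,\lambda_{x,T},U$, and use (F2) once more for the variance under $\lambda_{x,t}$. For $0\le t\le T$ we obtain
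\[
\lambda_{x,t}\big((f-U(f))^2\big)\le\D_{\lambda_{x,t}}(f)+2(T+1)\sum_{r=1}^T\D_{\lambda_{x,r}}(f).
\]
Average over $x\sim P^*$, and over $t$ with the weights that define $\bar\mu$. By (F1),
\[
\Var_{\bar\mu}(f)\le\Big(1+\frac{2T(T+1)}\epsilon\Big)\D_{\bar\mu}(f)\le\frac{5T^2}\epsilon\D_{\bar\mu}(f).
\]

For the last claim, Bayes' rule gives $P_t(x)=2(1-y_t(x))P_{t+1}(x)$. If $P_{t+1}(x)=0$, this holds for any value of $y_t(x)$. So the $T$ numbers $y_t(x)$ determine all the ratios $P_t(x)/P_T(x)$. Fix $i$, and let $r$ be the last step with $i_r=i$. Then $r\ge L$, so $P_r$ has full support, and the same numbers determine $\bar\mu(x)/P_r(x)$. Let $x^a$ be $x$ with token $a$ at position $i$. Bayes' rule also gives $P_r(a|x_{-i})=\Pi(a)(1/y_r(x^a)-1)$, which is Lemma 3 of \citet{varma2025}. Finally, $\bar\mu(a|x_{-i})$ is proportional to $P_r(a|x_{-i})\,\bar\mu(x^a)/P_r(x^a)$.
\end{proof}

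\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We write $\bP_\lambda$ for the law of the chain with initial law $\lambda$, and begin with two observations.

First, if $U\le2P^*$ and $\TV(\mu,P^*)\le\epsilon$, then $\sum_x(U(x)-2\mu(x))_+\le2\epsilon$. So every event $G$ about the path satisfies
\begin{equation}\label{eq:warm}
\bP_U(G)\le2\bP_\mu(G)+2\epsilon .
\end{equation}

Second, consider a path $X_0,\dots,X_T$ with updates at $i_1,\dots,i_T$. For any $f$, the function $E_{i_t}f$ takes the same value at $X_{t-1}$ and $X_t$. Hence
\begin{equation}\label{eq:lz}
f(X_T)-f(X_0)=\Sigma^+-\Sigma^-,\qquad\Sigma^+=\sum_{t=1}^T(f-E_{i_t}f)(X_t),\qquad\Sigma^-=\sum_{t=1}^T(f-E_{i_t}f)(X_{t-1}).
\end{equation}
From any initial law, the terms of $\Sigma^+$ are martingale differences. Reversing the path and its sequence of positions exchanges $\Sigma^+$ and $\Sigma^-$.

Let $N(x)$ be the number of tokens of $x$ equal to $b$. Hoeffding's inequality gives $U(N>5L/8)\le e^{-L/32}$.

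\begin{proof}[Proof of (a)]
Let $f=\min(\max(N,3L/4),7L/8)$. Given $x_{-i}$, the values of $f$ differ by at most $1$, and they are all equal unless $5L/8<N(x)<L$. This region has mass at most $\epsilon/2$ under $P^*$, and so at most $2\epsilon$ under $\mu$. Therefore
\begin{equation}\label{eq:energy}
\E_\mu\Var(f|X_{-i})\le\epsilon/2\qquad\text{for all }i.
\end{equation}
Both extreme values of $f$ have $\mu$-probability at least $\frac12-2\epsilon\ge\frac5{12}$. Thus $\Var_\mu(f)\ge(\frac5{12})^2(\frac L8)^2$. Dividing by $\epsilon/2$ proves the bound on $\trel$.

Now fix the positions and start the chain from $\mu$. Each update is reversible, so the reversed path is a stationary Glauber chain with the positions in reverse order. Hence both sums in \eqref{eq:lz} have orthogonal terms. By \eqref{eq:energy}, each has second moment at most $T\epsilon/2$, and so
\[
\E_\mu\big(f(X_T)-f(X_0)\big)^2\le2T\epsilon .
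\]
This remains true after averaging over the positions. On the event $G=\{N(X_0)\le5L/8,\ X_T=z\}$, the function $f$ increases by $L/8$. So $\bP_\mu(G)\le128T\epsilon/L^2$. By hypothesis, $\bP_U(G)\ge\frac12-\frac18-\epsilon$. Then \eqref{eq:warm} gives $256T\epsilon/L^2\ge\frac38-3\epsilon\ge\frac14$.
\end{proof}

\begin{proof}[Proof of (b)]
With the same $f$, let $\mu'$ be proportional to $\mu e^{16f/L}$. By Hoeffding's lemma, $\KL(\mu(\cdot|x_{-i})\|\mu'(\cdot|x_{-i}))\le(16/L)^2/8$. This divergence vanishes when $f$ is constant given $x_{-i}$, so its mean under $\mu$ is at most $64\epsilon/L^2$.

In the task of Section~\ref{sec:training}, the joint laws of label and token under $\mu$ and $\mu'$ have half this divergence. By the chain rule, the divergence between the laws of the label given the token is no larger on average. So the excess risk is at most $32\epsilon/L^2$.

Finally, $\mu(f=3L/4)\le\frac{13}{24}$ and $\mu(f=7L/8)\ge\frac{11}{24}$. Hence $\mu'(f=3L/4)\le13/(13+11e^2)<0.14$, whereas $P^*(f=3L/4)\ge\frac{23}{48}$. The difference exceeds $1/3$.
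\end{proof}

\begin{proof}[Proof of (c)]
Let $K$ be the $T$-step kernel and $\gamma=1/100$. Since $UK$ and $UK^2$ are both within $\gamma$ of $P^*$, we have $\TV(P^*K,P^*)\le2\gamma$. The identity $\delta_zK-P^*=2(P^*K-P^*)-(UK-P^*)$ then gives $\TV(\delta_zK,P^*)\le5\gamma$. So the chain travels from noise to $z$, and also from $z$ back to noise.

Let $H=\{x:N(x)\le5L/8\}$. Since $L\ge150$, $U(H)\ge1-\gamma$. Put $m(x)=\min\{U(x)K(x,z),\,K(z,x)\}$. Because $P^*\ge U/2$, both terms in this minimum are at least $\frac12U(x)K(x,z)-(P^*(x)-K(z,x))_+$. Summing,
\[
\sum_{x\in H}m(x)\ge\tfrac12\big(\tfrac12-2\gamma\big)-5\gamma=0.19 .
\]

Use \eqref{eq:lz} with $f=N$, and let $G=\{|\Sigma^+|\ge3L/16\}$. Each martingale difference has variance at most $1/4$, so $\bP_\lambda(G)\le64T/(9L^2)$ for every initial law $\lambda$. On a path from $x\in H$ to $z$ we have $\Sigma^+-\Sigma^-\ge3L/8$, so either the path or its reversal lies in $G$.

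The positions are i.i.d.\ and each update satisfies detailed balance. So the reversal of the chain conditioned to go from $x$ to $z$ is the chain conditioned to go from $z$ to $x$. For $x\in H$ with $m(x)>0$, it follows that
\[
1\le\bP(G\,|\,X_0=x,X_T=z)+\bP(G\,|\,X_0=z,X_T=x).
\]
Multiply by $m(x)$ and sum over $H$. This gives $0.19\le\bP_U(G)+\bP_{\delta_z}(G)\le128T/(9L^2)$, and hence $T\ge L^2/100$.
\end{proof}

\section{Proofs of Theorem~\ref{thm:kraft} and Corollary~\ref{cor:kraft}}\label{app:kraft}

\begin{proof}[Proof of Theorem~\ref{thm:kraft}]
\emph{The target.} Let $\beta=q^{-g/4}\le2^{-L-6}$. Draw $J=\lceil q^{s+g/2}\rceil$ independent uniform codewords from $\X^L$, and let $C$ be their empirical distribution. Say that a codeword is \emph{near} a sequence if they agree in at least $s+g$ positions. A uniform sequence is near a fixed one with some probability $p\le2^Lq^{-s-g}$, and
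\begin{equation}\label{eq:near}
Jp\le2^{L+1}\beta^2\le\beta/32 .
\end{equation}
We claim that the codewords can be chosen so that
\begin{enumerate}
\item[(i)] $\TV(C_S,U_S)\le1/32$ for every $S$ of size $s$;
\item[(ii)] every sequence is near at most $4L$ codewords.
\end{enumerate}
For (i), $\E\,\TV(C_S,U_S)\le\frac12\sqrt{q^s/J}\le\beta/2$. By Markov's inequality and a union bound, (i) fails with probability at most $2^L\cdot16\beta\le1/4$. By \eqref{eq:near}, (ii) fails with probability at most $q^L(Jp)^{4L}\le32^{-4L}$. Fix codewords satisfying both, and let $P^*=\frac12U+\frac12C$.

\emph{Each mask has a bottleneck.} For $|S|=s$, let $B_S$ be the set of sequences $x$ for which some codeword agrees with $x$ in exactly $s+g$ positions, including all of $S$. Let $A\in\mathcal A$ and $S=[L]\setminus A$.

The chain for $A$ starts from $P^*_S\otimes U_A$ and ends at a codeword with probability at least $\frac12-\frac18$. By (i), its initial law is within $1/64$ of $U$. By \eqref{eq:near}, a draw from $U$ is near some codeword with probability at most $1/32$. So under $\bP_U$, with probability at least $\frac38-\frac1{64}-\frac1{32}=\frac{21}{64}$, the chain starts near no codeword and ends at a codeword $c$.

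On this event the chain agrees with $c$ on $S$ throughout, since $S$ is never updated. Its number of agreements with $c$ goes from below $s+g$ to $L$, and changes by at most one per step. So the chain visits $B_S$ at one of the times $1,\dots,\tau_A$. Under $\bP_\mu$, such a visit has probability at most $\tau_A\mu(B_S)$. Now \eqref{eq:warm} gives $\frac{21}{64}\le2\tau_A\mu(B_S)+\frac1{16}$, and therefore
\[
1/\tau_A\le8\mu(B_S).
\]

\emph{The bottlenecks overlap little.} By (ii), a sequence belongs to $B_S$ for at most $4L\binom{s+g}{s}$ sets $S$. Hence $\sum_S\mu(B_S)\le4L\binom{s+g}g$, which proves the theorem.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:kraft}]
Let $\sigma=\sum_A1/\tau_A$, and assume $\sigma>0$, as otherwise both claims are trivial.

For the first claim, take $\epsilon=\delta=1/32$ and
\[
w(A)=\frac12\Big(\frac1{\sigma\tau_A}+\frac1{2^L-1}\Big),
\]
and define $\mu$ by \eqref{eq:mu}. Then $\alpha=\epsilon w(A)$ is at least $1/(64\sigma\tau_A)$ and at least $2^{-L-6}$. The number of steps required by Theorem~\ref{thm:learned} is therefore at most
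\[
20L^2\cdot64\sigma\tau_A\cdot(L+11)\log2\ \le\ 11000L^3\sigma\tau_A\ \le\ \tau_A .
\]
With exact conditionals, the infilling error is at most $2\epsilon+\delta<1/8$.

For the second claim, apply Theorem~\ref{thm:kraft} with $g=1$ and $q=2^{4L+24}$, once for each $s=0,\dots,L-1$. This gives $\sigma\le\sum_{s=0}^{L-1}32L(s+1)\le32L^3$.
\end{proof}

\end{document}
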